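# Breakdown limits for equivariant regression from little bags with short messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bag of little bootstraps methods split $n$ observations into $s$ bags of size $b$ and combine one short message from each bag. We ask how many outliers the combined $p$-dimensional regression output can resist when the outliers may be placed in any bags. The messages may be arbitrary semialgebraic functions of the bags.

Suppose first that the output is regression and affine equivariant and almost everywhere differentiable. If fewer than $p(p+3)/2$ real numbers are sent in total, then at almost every data set a single bag can break it.

Suppose next that only regression and scale equivariance are required, and that $p/b\to\kappa\in(0,1)$, $s\to\infty$ and $s=o(b)$. With $o(p^2)$ numbers in total, the supremum of the breakdown points that can be guaranteed at all data sets in general position is exactly
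$$
\varepsilon^*(\kappa)=\frac{2(1-\kappa)}{3-\kappa+\sqrt{1-2\kappa+5\kappa^2}} .
$$
Every smaller value is attained with $O(p)$ numbers per bag, using exhaustive search within the bags.

## I. Introduction

A data set that is too large for one computing node is often analyzed in disjoint bags. Each node summarizes its bag, and a fusion center combines the summaries. The bag of little bootstraps (BLB) [2] assesses uncertainty in this way. Basiri, Ollila and Koivunen [1] combined it with MM-regression [3] and the fast and robust bootstrap [4], obtaining the bag of little fast and robust bootstraps (BLFRB).

The robustness analysis in [1] concerns one bag. For a bag of size $b$ in dimension $p$, it reports the breakdown point
$$
\delta_b=\frac{\lfloor b/2\rfloor-p+2}{b}.
$$
Two losses are visible there. The $s$ bag outputs are averaged, so a fraction $\delta_b/s$ of all the data can ruin the final answer. Moreover, $\delta_b$ itself falls with $p/b$, down to $0.197$ in Table I of [1]. Replacing the average by a geometric median raises $\delta_b/s$ to about $\delta_b/2$ [5]. This gives up affine equivariance and does nothing about the second loss.

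In this paper we determine how far the two losses can be reduced by changing both the messages and the fusion rule. We consider one round of semialgebraic messages and outliers placed with knowledge of the partition.

- **Affine equivariance.** With fewer than $p(p+3)/2$ numbers in total, a regression and affine equivariant, almost everywhere differentiable output has breakdown point at most $1/s$ at almost every data set. When $b\gg p$, averaging MM-estimates is therefore within a factor of about two of the best such method.
- **Regression and scale equivariance.** Let $p/b\to\kappa\in(0,1)$, $s\to\infty$ and $s=o(b)$. The best guarantee over data in general position with $o(p^2)$ numbers is $\varepsilon^*(\kappa)$. It lies strictly between $(1-\kappa)/2$, the limit for any equivariant estimator on one bag, and $1/2$, the limit on the pooled data.

Section II reviews earlier work and fixes the model. Section III describes a scheme that approaches $\varepsilon^*(\kappa)$. The theorems are stated in Section IV and evaluated in Section V, and Section VI concludes. All proofs are in the Appendix.

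## II. Related methods and the model

### A. Fusion of robust estimates

Feng, Xu and Mannor [5] show that the geometric median of local estimates keeps half of their breakdown point, and that this is tight for their rule; see also [6]. Tang and Phillips [7] prove, under mild conditions, that breakdown points multiply when estimators are composed. The sparse extension of BLFRB in [8] still averages interval endpoints. These works analyze the fusion of local estimates and do not limit what other messages could achieve.

Summaries made of sample points support robust regression in fixed dimension [9]. A sample that determines a fit, however, already contains $p^2$ numbers. The communication bounds for robust learning in [10] concern prediction error and VC dimension. The breakdown bound in [11] concerns dishonest nodes with heterogeneous data. Our nodes are honest, and only their data are corrupted.

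The closest precedent for our first theorem is that a symmetric affine equivariant location statistic of at most $p+1$ points in general position must be their mean [12]. We allow messages that need not be estimates, or even equivariant.

Several of our tools come from elsewhere.

- Counting real messages by the rank of a differential goes back to [13], [14]. Hiding one relevant instance among many is the direct-sum idea of communication complexity [15].
- Lists of candidate fits are used in list-decodable regression [16]. Our bound on their length is a weighted form of Johnson's argument [17], and random sets are the usual way to show that such a bound is tight.
- Using upper bounds for unreported counts follows frequent-item summaries [18].

### B. One-round schemes

A data set $X=(X_1,\dots,X_s)$ consists of $n=sb$ points $(y_i,z_i)\in\mathbb R\times\mathbb R^p$, divided into $s\ge2$ bags of size $b>p$. Points are in *general position* if any $p$ or fewer of their vectors $z_i$ are linearly independent.

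A *scheme* has the form
$$
T(X)=\Phi\big(M_1(X_1),\dots,M_s(X_s)\big)\in\mathbb R^p,\qquad M_k(X_k)\in\mathbb R^{N_k}.
$$
Its *cost* is $N=\sum_kN_k$. The fusion rule $\Phi$ is arbitrary. Each $M_k$ is semialgebraic, meaning that its graph is a finite Boolean combination of polynomial inequalities. The messages may be discontinuous and may differ between bags.

Some regularity is necessary, since otherwise one real number could encode a whole bag. The semialgebraic class is closed under arithmetic, comparisons, sorting and global optimization. It contains MM-estimates with Tukey's loss and, for fixed resampling weights, their BLFRB quantiles, provided ties and singular cases are resolved semialgebraically.

We use the usual three notions of equivariance [19]:

- *regression:* replacing each $y_i$ by $y_i+z_i^\top v$ changes $T$ to $T+v$;
- *scale:* replacing each $y_i$ by $cy_i$, with $c>0$, changes $T$ to $cT$;
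- *affine:* replacing each $z_i$ by $A^{-\top}z_i$ changes $T$ to $AT$.

They are required only on data sets in general position and on the contaminated versions under consideration. The average of the bag MM-estimates has all three properties. A vector of coordinatewise BLFRB quantiles has the first two.

A scheme *resists $m$ outliers* if, for every $X$ in general position, $T$ stays bounded when any $m$ points of $X$ are replaced arbitrarily. As in [1], contamination acts on bags that have already been formed.

For $0<\varepsilon<1/2$, put
$$
w=\frac{\varepsilon}{1-\varepsilon},\qquad q=1-w,\qquad
\kappa^*(\varepsilon)=\frac{q}{1+q-q^2}=\frac{(1-\varepsilon)(1-2\varepsilon)}{1-\varepsilon-\varepsilon^2}. \tag{1}
$$
The function $\kappa^*$ decreases from $1$ to $0$, and its inverse is the function $\varepsilon^*$ of the abstract. We will use
$$
\kappa^*\le q\le1-\varepsilon,\qquad \kappa^*\le(1-\varepsilon)^2. \tag{2}
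$$
The last inequality follows from $(1-\varepsilon)(1-\varepsilon-\varepsilon^2)=1-2\varepsilon+\varepsilon^3$.

## III. A fusion scheme based on short lists

When $p/b$ is not small, a bag can support several distant fits, because two hyperplanes can share $p-1$ points in general position. Each bag therefore reports a list of fits. For each large fit it also reports the strongest rivals. The center uses the lists to bound the support of every candidate, including candidates that a bag did not report.

Fix $\varepsilon\in(0,1/2)$, a tolerance $\eta>0$, an outlier count $m$ and an integer $d\ge p$. Put $g=\lceil\eta b\rceil$. Divide every point with $z_i\ne0$ by $\|z_i\|$.

For a subset $S$ of a bag, let $y_S$ and $Z_S$ be its normalized responses and design matrix, and let
$$
\lambda_S=\min_{I\subset S,\ |I|=d}\sigma_{\min}(Z_I).
$$
Call $S$ *admissible* if $|S|\ge d$, $g$ divides $|S|$, and $\lambda_S>0$. For such a set, let $\theta_S$ be its least squares fit and define the closed ball
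$$
B_S=B(\theta_S,\tau_S),\qquad \tau_S=\|y_S-Z_S\theta_S\|/\lambda_S .
$$

To *thin* a family of admissible sets of equal size, scan it in increasing order of $\tau_S$, breaking ties by a fixed order on index sets. Keep a set if it shares fewer than $d$ points with each set already kept.

**Algorithm 1: List fusion**

*In each bag:*

1. For each size $h\ge(1-\varepsilon)b$, thin the admissible sets of size $h$. Call the kept sets *primary*.
2. For each primary set $C$ and each size $h\ge b-w|C|$, thin the admissible sets $S$ of size $h$ that satisfy $|S\cap C|<d$.
3. For each set kept in step 1 or 2, send its ball, its size and whether it is primary.

*At the center:*

4. For a ball $B(\theta,t)$ and a bag $k$, compute two numbers.
   - $f_k$ is the maximum of $(1-\varepsilon)b$ and the sizes of the primary sets $C$ with $B_C\cap B(\theta,t)=\emptyset$.
   - $\ell_k$ is the largest size of a reported set $S$ with $B_S\subset B(\theta,3t)$, or $0$ if there is none.
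5. Call $B(\theta,t)$ *feasible* if
$$
\sum_{k=1}^s\max\{b-wf_k,\ \ell_k\}\ \ge\ n-m-\eta n. \tag{3}
$$
6. Find a feasible ball $B(\hat\theta,\hat t)$ of least radius, taking the lexicographically first center. Output $\hat\theta$.

The algorithm can also safeguard another output $T_0$, such as a vector of averaged BLFRB quantiles. For a constant $\Gamma$, the *safeguarded output* is the projection of $T_0$ onto $B(\hat\theta,\Gamma\hat t)$. If $T_0$ is undefined, we return $\hat\theta$.

## IV. Statistical properties

### A. The limit under affine equivariance

**Theorem IV.1.** *Let $T$ be a regression and affine equivariant scheme that is differentiable almost everywhere. If*
$$
N<p(p+3)/2,
$$
*then for Lebesgue almost every $X$ there is a single bag whose replacement can make $\|T\|$ arbitrarily large. In particular, the breakdown point at $X$ is at most $1/s$.*

Differentiability almost everywhere is automatic when $\Phi$ is semialgebraic too. The theorem holds however large the bags are. Its threshold is the number of parameters in a location vector and a scatter matrix.

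The order $p^2$ is correct for surviving the replacement of one bag. Let three bags send the Gram matrices of their vectors $(y_i,z_i)$, at total cost $3(p+1)(p+2)/2$. Return the least squares fit of the pair of bags with the smallest pooled residual sum of squares. Some pair is intact, so this sum is bounded. The selected pair contains an intact bag, so its fit is bounded.

### B. The limit under regression and scale equivariance

**Theorem IV.2.** *Fix $\varepsilon\in(0,1/2)$. Let $s,b\to\infty$ and $p/b\to\kappa$, where $\kappa^*(\varepsilon)<\kappa<1$. Every sequence of regression and scale equivariant schemes that resist $\lfloor\varepsilon n\rfloor$ outliers satisfies*
$$
\liminf\frac N{b^2}\ \ge\ \frac{(\kappa-\kappa^*(\varepsilon))^2}{9}.
$$

The proof builds bags with one prominent fit and linearly many rival fits. One rival is common to all these bags, but no bag can tell which. With $o(p^2)$ numbers, the center cannot distinguish this situation from one in which the prominent fits come from the good data.

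**Theorem IV.3.** *Suppose that*
$$
p\le d\le(\kappa^*(\varepsilon)-\eta)b,\qquad 0\le m\le(\varepsilon-\eta)n-p .
$$
*Then Algorithm 1 is a regression and scale equivariant scheme in which each bag sends at most $2\eta^{-4}(p+3)$ numbers. It resists $m$ outliers, and so does every safeguarded output.*

**Corollary IV.4.** *Let $s\to\infty$, $s=o(b)$ and $p/b\to\kappa\in(0,1)$. Consider the fractions $\varepsilon$ for which regression and scale equivariant schemes of cost $o(p^2)$ can eventually resist $\lfloor\varepsilon n\rfloor$ outliers. Their supremum is $\varepsilon^*(\kappa)$, and every smaller fraction is attained with $O(p)$ numbers per bag.*

The conditions on $s$ hold for the bag sizes $b\approx n^\gamma$, $\gamma\in[0.6,0.9]$, used in [1].

### C. Behavior at the Gaussian model

A breakdown guarantee says only that the error is finite. At the Gaussian model, the error of Algorithm 1 has a bound that does not depend on the dimension.

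**Theorem IV.5.** *Let $y_i=z_i^\top\theta_0+\sigma e_i$, where $\sigma>0$ and the vectors $(z_i,e_i)$ are independent and standard normal. Fix $\varepsilon$ and $\eta$. Let $b\to\infty$, $s=o(b)$, $p\ge5$, and*
$$
p+\eta b\le d\le(\kappa^*(\varepsilon)-\eta)b,\qquad 0\le m\le(\varepsilon-2\eta)n-p .
$$
*There is a constant $K=K(\eta)$ such that, with probability tending to one:*

1. *after every replacement of at most $m$ points, $\|\hat\theta-\theta_0\|+\hat t\le K\sigma$;*
2. *on the uncontaminated data, $\hat t\ge\sigma/K$.*

Take $\Gamma=K(K+1)$. On this event, the safeguarded output stays within $O(\sigma)$ of $\theta_0$ under contamination. On uncontaminated data it equals $T_0$ whenever $\|T_0-\theta_0\|\le\sigma$. Thus the safeguard leaves accurate bootstrap quantiles unchanged. We make no claim about coverage under contamination.

## V. Numerical examples

The numbers in this section are evaluations of the formulas, not simulations.

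The experiment in [1] has $p=50$, $s=25$ and $\delta_b=0.475$. Sending a fit and a scale from every bag costs $1275$ numbers, while the threshold of Theorem IV.1 is $1325$. No fusion rule covered by that theorem has breakdown point above $0.04$. Averaging the MM-estimates gives $0.019$.

Table I compares limiting breakdown points. The best regression equivariant estimator on one bag has limit $(1-\kappa)/2$ [19, Ch. 3]. The column $\kappa=0.3$ has approximately the ratio $p/b=200/659$ of the least favorable case tabulated in [1].

**Table I. Limiting breakdown points as $p/b\to\kappa$ and $s\to\infty$**

| Method | $\kappa=0.1$ | $\kappa=0.2$ | $\kappa=0.3$ | $\kappa=0.5$ |
|---|---|---|---|---|
| One bag: $\delta_b$ of [1] | 0.400 | 0.300 | 0.200 | 0 |
| One bag: best equivariant estimator | 0.450 | 0.400 | 0.350 | 0.250 |
| All bags: averaging [1] | 0 | 0 | 0 | 0 |
| All bags: geometric median of the best estimators [5] | 0.225 | 0.200 | 0.175 | 0.125 |
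| All bags: optimum $\varepsilon^*(\kappa)$ | **0.471** | **0.433** | **0.387** | **0.276** |

These are asymptotic comparisons. At the sample sizes of [1], the message bound in Theorem IV.3 is too large to guarantee a saving for small $\eta$.

## VI. Conclusion

We have bounded the robustness available from one round of short semialgebraic messages. Under the affine equivariance and regularity assumptions of Theorem IV.1, one bag suffices for breakdown. Under regression and scale equivariance, in the proportional regime of Corollary IV.4, the exact limit is $\varepsilon^*(\kappa)$.

Theorem IV.2 concerns guarantees over all data sets in general position. Its witnesses have exact fits within bags and may be badly conditioned, so distributional assumptions might permit more. Algorithm 1 searches over subsets, and we do not know whether a polynomial-time scheme can approach the same limit.

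## Appendix

We use two standard facts.

- A semialgebraic map on a smooth semialgebraic manifold is $C^1$ outside a closed set of smaller dimension, and a semialgebraic integer-valued function is locally constant outside such a set [20]. This applies in particular to ranks of differentials.
- By Rado's theorem [21], subspaces $W_1,\dots,W_r$ have linearly independent representatives if $\dim\sum_{i\in J}W_i\ge|J|$ for every $J$.

### Proof of Theorem IV.1

The affine group has dimension $p^2+p$. Its element $G:\theta\mapsto A\theta+v$ acts on data points by
$$
(y,z)\mapsto(y+z^\top A^{-1}v,\ A^{-\top}z),
$$
and equivariance says that $T(GX)=G\,T(X)$.

Almost every $X$ is in general position and is a point of differentiability of $T$. For almost every $X$, the map $G\mapsto(M_k(GX_k))_{k\le s}$ is also $C^1$ with constant rank near the identity. Indeed, its rank at the identity is a semialgebraic function of $X$, and its rank at $G$ is the value of that function at $GX$. Fix such an $X$. By the constant rank theorem,
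$$
\mathcal F=\{G:\ M_k(GX_k)=M_k(X_k)\text{ for all }k\}
$$
contains a manifold of dimension at least $p^2+p-N$.

Let $\Theta_k$ be the set of outputs $T(X_{-k},Y)$ obtained by replacing bag $k$ with an arbitrary bag $Y$. Suppose that $\Theta=\bigcup_k\Theta_k$ is bounded.

*The set $\Theta$ is invariant under $\mathcal F$.* For $G\in\mathcal F$,
$$
G\,T(X_{-k},Y)=T(GX_{-k},GY)=T(X_{-k},GY).
$$
Since $Y\mapsto GY$ is a bijection, $G\Theta_k=\Theta_k$.

*The affine hull of $\Theta$ is $\mathbb R^p$.* Fix $v\in\mathbb R^p$ and add $t\,z_i^\top v$ to the responses of bag $k$ only. The output stays in $\Theta$, so its derivative at $t=0$ is parallel to the affine hull. The sum of these $s$ derivatives is the derivative when all bags are shifted. By regression equivariance, that sum is $v$.

The closed convex hull of $\Theta$ is therefore a convex body. It has a unique enclosing ellipsoid of least volume, which every $G\in\mathcal F$ preserves. The affine maps preserving an ellipsoid form a manifold of dimension $p(p-1)/2$. Hence $p^2+p-N\le p(p-1)/2$, that is, $N\ge p(p+3)/2$. $\square$

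### Two lemmas for Theorem IV.2

The first lemma is the classical exact-fit property [19, Ch. 3].

**Lemma 1.** *Let $T$ be regression and scale equivariant and resist $m$ outliers. If at least $n-m$ points of $X$ are in general position and satisfy $y_i=z_i^\top\theta$, then $T(X)=\theta$.*

*Proof.* Shift so that $\theta=0$, and complete these points to a fixed data set in general position. Multiplying all responses of $X$ by $c>0$ leaves these points unchanged. Thus $cT(X)$ stays bounded as $c\to\infty$, and $T(X)=0$. $\square$

**Lemma 2.** *Let $L,a,c,s_0$ be positive integers with $c<b$ and $s_0\le s$. Let $A_1,\dots,A_L$ be subsets of $\{1,\dots,c\}$ of size $a$. Suppose that*
$$
a\le p-2L,\qquad b-c+|A_j\cap A_l|\le p-L\quad(j\ne l), \tag{4}
$$
$$
s_0(c-a)\le m,\qquad n-s_0c\le m. \tag{5}
$$
*Then every regression and scale equivariant scheme that resists $m$ outliers has $N\ge L^2$.*

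*Proof.* Suppose that $N<L^2$.

**Step 1: a family of bags.** Let $\mathcal P$ be the set of tuples $\xi=(u,\theta_1,\dots,\theta_L,z_1,\dots,z_b)$ of vectors in $\mathbb R^p$ such that the vectors $v_j=\theta_j-u$ are linearly independent and $z_i\perp F_i$ for all $i$, where
$$
F_i=\begin{cases}\operatorname{span}\{v_j:\ i\in A_j\},&i\le c,\\ \operatorname{span}\{v_j-v_1:\ j\le L\},&i>c.\end{cases}
$$
This is a smooth semialgebraic vector bundle over an open subset of $\mathbb R^{p(L+1)}$. Note that $\dim F_i\le L$.

Turn $\xi$ into a bag by setting $y_i=z_i^\top u$ for $i\le c$ and $y_i=z_i^\top\theta_1$ for $i>c$. Then $u$ fits the first $c$ points exactly, and $\theta_j$ fits exactly every point of
$$
S_j=A_j\cup\{c+1,\dots,b\}.
$$
We regard each $M_k$ as a semialgebraic map on $\mathcal P$.

**Step 2: a base point at which the messages say little about a common fit.** Draw independent standard normal vectors $u^0,\theta^0$. Given these, construct $\xi_k^0$ independently for each $k\le s_0$ as follows.

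- Choose $j_k$ uniformly from $\{1,\dots,L\}$.
- Set $u=u^0$ and $\theta_{j_k}=\theta^0$, and draw the other $\theta_j$ as independent standard normal vectors.
- Draw the $z_i$ independently from the standard normal laws on the spaces $F_i^\perp$.

Each $\xi_k^0$ has a density on $\mathcal P$ and is independent of $j_k$. Almost surely, $M_k$ is $C^1$ with constant rank near $\xi_k^0$. Let $K_k$ be the kernel of its differential there. Writing tangent vectors with dots, put
$$
E_{kj}=\{\dot\theta_j:\ \dot\xi\in K_k\}\subset\mathbb R^p .
$$

The map $\dot\xi\mapsto(\dot\theta_1,\dots,\dot\theta_L)$ is onto. So the image of $K_k$ has codimension at most $N_k$, and this image lies in $\prod_jE_{kj}$. Hence $\sum_j\operatorname{codim}E_{kj}\le N_k$. It follows that $\sum_k\operatorname{codim}E_{kj_k}$ has expectation at most $N/L<L$. With positive probability, therefore,
$$
\sum_{k\le s_0}\operatorname{codim}E_{kj_k}<L. \tag{6}
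$$

Let $R_k$ be the span of the rows $z_i$, $i\in A_{j_k}$, of bag $k$, and put $V_k=R_k\cap E_{kj_k}^\perp$. Almost surely on the event (6):

- **(a)** in each bag, the rows indexed by any one $A_j$ are linearly independent;
- **(b)** the sum $V_1+\dots+V_{s_0}$ is direct.

Property (a) holds because $a\le p-L\le\dim F_i^\perp$.

For (b), condition on the earlier bags and their indices, and on all choices for bag $k$ except its rows. Suppose that $V=V_1+\dots+V_{k-1}$ has dimension less than $L$, as it does on (6). Then $V$ and fewer than $a$ rows span a space of dimension less than $L+a\le p-L$. The next row almost surely avoids that space. Thus $R_k\cap V=\{0\}$, and (b) follows by induction on $k$.

Fix an outcome for which the constant rank property, (a) and (b) hold, and $\theta^0\ne u^0$.

**Step 3: pairs of data sets with equal messages.** Let $\mathcal S$ be the set of $\xi=(\xi_k)_{k\le s_0}\in\mathcal P^{s_0}$ whose vectors $\theta_{k,j_k}$ have a common value $\theta(\xi)$. The vectors $u_k$ may differ between bags. This is again a vector bundle over an open subset of a Euclidean space.

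Let $\mathcal Q$ consist of the pairs $(\xi,\xi')\in\mathcal S\times\mathcal P^{s_0}$ near $(\xi^0,\xi^0)$ with $M_k(\xi_k)=M_k(\xi_k')$ for every $k\le s_0$. By the constant rank theorem, $\mathcal Q$ is a $C^1$ manifold, locally the product of $\mathcal S$ and a Euclidean space. Its tangent space at $(\xi^0,\xi^0)$ is given by two conditions: $\dot\xi_k-\dot\xi'_k\in K_k$ for all $k$, and the $\dot\theta_{k,j_k}$ are all equal.

Let $Z_k'$ be the matrix of the first $c$ rows of $\xi_k'$. We claim that
$$
\pi:\mathcal Q\to\mathbb R^{s_0p(c+1)},\qquad \pi(\xi,\xi')=(u_k',Z_k')_{k\le s_0},
$$
is a submersion at $(\xi^0,\xi^0)$.

Prescribe all $\dot u'_k$ and $\dot Z_k'$. In each bag, the tangent equations of $\mathcal P$ for the first $c$ rows are
$$
z_i^\top\dot v_j'=-v_j^\top\dot z_i',\qquad i\in A_j,\quad j\le L .
$$
They can be solved for the $\dot v_j'$ by (a), and they leave $\dot\theta'_{k,j_k}$ free in a coset of $R_k^\perp$. The equations for $i>c$ can then be solved for $\dot z_i'$, because the vectors $v_j-v_1$, $j\ge2$, are independent.

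By adding an element of $K_k$ to $\dot\xi_k'$, we can make $\dot\theta_{k,j_k}$ any point of a coset of
$$
R_k^\perp+E_{kj_k}=V_k^\perp .
$$
By (b), these $s_0$ cosets have a common point. This proves the claim.

Shrink $\mathcal Q$ so that $\pi$ is an open map and, for some $\Delta>0$,
$$
\|\theta(\xi)-u^0\|\ge\Delta\quad\text{throughout }\mathcal Q. \tag{7}
$$

**Step 4: general position.** Let $\mathcal S_0$ be the open subset of $\mathcal S$ on which the rows $z_{k,i}$, for $k\le s_0$ and $i\in S_{j_k}$, are jointly in general position. We show that it is dense.

Let $D_k$ be the span of the vectors $v_j$ of bag $k$. It is also spanned by $u_k-\theta(\xi)$ and the vectors $\theta_{k,j}-\theta(\xi)$ with $j\ne j_k$. Since $2L\le p$, the spaces $D_k$ intersect pairwise in $\{0\}$ on a dense subset of the base of $\mathcal S$. Fix a base point in that subset.

Let $J$ be a nonempty set of at most $p$ of the row indices in question. Rado's condition for the spaces $F_i^\perp$ reads
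$$
p-\dim\bigcap_{i\in J}F_i\ \ge\ |J| .
$$
It holds if $|J|\le p-L$. It also holds if $J$ meets two bags, because the intersection is then zero.

In the remaining case, $J\subset S_{j_k}$ for one bag $k$ and $|J|>p-L$. Let $\sum_l\alpha_lv_l$ lie in the intersection. For each $l\ne j_k$, (4) gives $|S_{j_k}\cap S_l|\le p-L$. So $J$ contains an index $i\le c$ outside $A_l$, which forces $\alpha_l=0$. Since $|J|>a$, the set $J$ also contains an index $i>c$, which forces $\sum_l\alpha_l=0$. The intersection is again zero.

By Rado's theorem, each failure of general position is a proper algebraic condition on the fiber. Hence $\mathcal S_0$ is dense.

**Step 5: the contradiction.** The set $\Omega=\pi(\mathcal Q)$ is an open neighborhood of $\pi(\xi^0,\xi^0)=(u^0,Z_k^0)_k$. Its subset
$$
\Omega_0=\pi\{(\xi,\xi')\in\mathcal Q:\ \xi\in\mathcal S_0\}
$$
is open and dense in $\Omega$. Apply Baire's theorem in a small ball about $(0,Z_k^0)_k$. It gives vectors $x_k$ and matrices $Z_k$ such that the $s_0c$ rows of the $Z_k$ are jointly in general position and
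$$
(u^0+x_k/\nu,\ Z_k)_{k\le s_0}\in\Omega_0\qquad\text{for all }\nu=1,2,\dots
$$

For each $\nu$, choose a preimage $(\xi,\xi')$ with $\xi\in\mathcal S_0$. Use $\xi$ and $\xi'$ as the first $s_0$ bags of two data sets $X_\nu$ and $X'_\nu$. Give both data sets the same remaining bags, with generic rows and with responses fitted exactly by $\theta(\xi)$. All messages agree, so $T(X_\nu)=T(X'_\nu)$.

In $X_\nu$, there are $n-s_0(c-a)\ge n-m$ points in general position that $\theta(\xi)$ fits exactly. Lemma 1 and (7) give $\|T(X_\nu)-u^0\|\ge\Delta$.

In $X'_\nu$, replace every response $y_i$ by $\nu(y_i-z_i^\top u^0)$. The output becomes $\nu(T(X_\nu')-u^0)$, which has norm at least $\nu\Delta$. But the transformed data set contains the $s_0c\ge n-m$ points $(Z_kx_k,Z_k)$, which are in general position and do not depend on $\nu$. Complete these points to one fixed data set in general position. At that data set, $m$ replacements make the output unbounded, a contradiction. $\square$

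### Proof of Theorem IV.2

Choose $\varepsilon_0\in(0,\varepsilon)$ with $\kappa_0=\kappa^*(\varepsilon_0)<\kappa$, and let $q$ correspond to $\varepsilon_0$ in (1). Put
$$
a=\lfloor\kappa_0b\rfloor,\qquad c=\Big\lfloor\frac{\kappa_0b}{q}\Big\rfloor,\qquad
L=\Big\lfloor\frac{(\kappa-\kappa_0)b}{3}\Big\rfloor,\qquad
s_0=\Big\lfloor\frac{1+q-q^2}{2-q}\,s\Big\rfloor .
$$
Then $c<b$ and $s_0\le s$, and $a\le p-2L$ for large $b$. Since $1-\varepsilon_0=1/(2-q)$,
$$
\frac{s_0c}{n}\to1-\varepsilon_0,\qquad \frac{s_0(c-a)}{n}\to(1-\varepsilon_0)(1-q)=\varepsilon_0 .
$$
Thus (5) eventually holds with $m=\lfloor\varepsilon n\rfloor$.

Choose the sets $A_j$ independently and uniformly. By Hoeffding's inequality for sampling without replacement and a union bound, some choice has all pairwise intersections of size at most $q\kappa_0b+o(b)$. By (1), $1-\kappa_0/q+q\kappa_0=\kappa_0$. So for large $b$,
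$$
b-c+|A_j\cap A_l|\le\kappa_0b+o(b)\le p-L .
$$
Lemma 2 gives $\liminf N/b^2\ge(\kappa-\kappa_0)^2/9$. Now let $\varepsilon_0\uparrow\varepsilon$. $\square$

### Two lemmas for Theorem IV.3

**Lemma 3.** *If admissible sets $S,S'$ share at least $d$ points, then $B_S\cap B_{S'}\ne\emptyset$. If $S$ belongs to a family that is thinned and $B_S\subset B(\theta,t)$, then some kept set $S'$ of that family has $B_{S'}\subset B(\theta,3t)$.*

*Proof.* For $I\subset S$ with $|I|=d$, the least squares fit $\theta_I$ satisfies
$$
\|\theta_I-\theta_S\|\le\|y_I-Z_I\theta_S\|/\sigma_{\min}(Z_I)\le\tau_S .
$$
Taking $I\subset S\cap S'$ proves the first claim. For the second, some kept set $S'$, possibly $S$ itself, shares at least $d$ points with $S$ and has $\tau_{S'}\le\tau_S\le t$. Its ball meets $B_S$, and so lies in $B(\theta,3t)$. $\square$

**Lemma 4.** *If $d\le(\kappa^*(\varepsilon)-\eta)b$, each thinning in Algorithm 1 keeps at most $1/\eta$ sets.*

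*Proof.* Suppose that $L\ge1$ sets are kept, and put $r=d/b$. Let $\phi$ be the average of their indicator functions, and let $\langle\cdot\rangle$ denote the mean over the bag. Pairwise intersections have size less than $d$, so $\langle\phi^2\rangle\le r+1/L$.

In step 1, $\langle\phi\rangle\ge1-\varepsilon$. By (2), $\kappa^*\le\langle\phi\rangle^2\le r+1/L$. Hence $1/L\ge\eta$.

In step 2, $\langle\phi+w1_C-1\rangle\ge0$ and $\langle\phi1_C\rangle\le r$. We use the pointwise inequality
$$
(1+q^2)(\phi+w1_C-1)\ \le\ q(\phi^2-1)+(1-q^2)\phi1_C .
$$
The right side minus the left side equals $q(\phi-q)^2$ on $C$ and $(1-\phi)(1+q^2-q-q\phi)$ off $C$. Both are nonnegative for $0\le\phi\le1$. Taking means gives
$$
0\le q(r+1/L-1)+(1-q^2)r .
$$
Hence $1/L\ge1-r/\kappa^*\ge\eta$. $\square$

### Proof of Theorem IV.3

There are at most $1/\eta$ admissible sizes. By Lemma 4, a bag reports at most $\eta^{-2}+\eta^{-4}$ sets, each using $p+3$ numbers. Padded to a fixed length, the message is semialgebraic. Under regression shifts and positive scalings, the balls transform equivariantly and their order is preserved. So the output is equivariant wherever it exists.

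Let $X$ be in general position. Write $(y,Z)$ for its normalized data and $Z^{(k)}$ for the normalized design of bag $k$. Choose $\theta_0$ and $t_0$ so that $B(\theta_0,t_0)$ contains the balls of all admissible subsets of the bags of $X$.

Now replace at most $m$ points, and call the others *good*. Let $h_k$ be the number of good points in bag $k$, rounded down to a multiple of $g$. With $\mu=m+\eta n$, we have $\sum_kh_k\ge n-\mu$.

**The ball $B(\theta_0,t_0)$ is feasible.** We show that each term of (3) is at least $h_k$. Suppose that $h_k>b-wf_k$. Then $h_k>qb\ge d$, so a set $S$ of $h_k$ good points of the bag is admissible. There are two cases.

- If $f_k=(1-\varepsilon)b$, then $h_k>b-wf_k=(1-\varepsilon)b$. So $S$ belongs to a family thinned in step 1.
- Otherwise $f_k=|C|$ for a primary set $C$ whose ball misses $B(\theta_0,t_0)$, and hence misses $B_S$. By Lemma 3, $|S\cap C|<d$. So $S$ belongs to a family thinned in step 2.

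In both cases Lemma 3 gives $\ell_k\ge h_k$.

**Feasible balls of radius at most $t_0$ have bounded centers.** Let $B(\theta,t)$ be feasible, with $t\le t_0$ and $\|\theta-\theta_0\|>4t_0$. For this ball, $f_k\ge h_k$. This is trivial if $h_k\le(1-\varepsilon)b$. Otherwise Lemma 3 gives a primary set of size $h_k$ whose ball lies in $B(\theta_0,3t_0)$ and therefore misses $B(\theta,t)$.

Let $S_k$ be a set attaining $\ell_k$, or the empty set if $\ell_k=0$. Let $O_k$ be its good points, and put $O=\bigcup_kO_k$. Since $\ell_k\le b-h_k+|O_k|$ and $w<1$, the $k$th term of (3) is at most $b-wh_k+|O_k|$. Thus $n-\mu\le n-w(n-\mu)+|O|$, which gives
$$
|O|\ \ge\ \frac{\varepsilon n-\mu}{1-\varepsilon}\ \ge\ (\varepsilon-\eta)n-m\ \ge\ p. \tag{8}
$$

All normalized rows have norm at most one, and those of $X$ have norm one. Comparing traces gives $\lambda_{S_k}\le\sqrt{b/p}\le\|Z^{(k)}\|$ when $S_k\neq\emptyset$. Since $B_{S_k}\subset B(\theta,3t)$,
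$$
\|y_{O_k}-Z_{O_k}\theta\|\le\tau_{S_k}\lambda_{S_k}+\|Z^{(k)}\|\,\|\theta_{S_k}-\theta\|\le3t_0\|Z^{(k)}\| .
$$
Combining the bags yields
$$
\|\theta-\theta_0\|\le\frac{\|y-Z\theta_0\|+3t_0\big(\sum_k\|Z^{(k)}\|^2\big)^{1/2}}{\sigma_{\min}(Z_O)} . \tag{9}
$$
By (8) and general position, the denominator is positive. There are finitely many possible sets $O$, so the bound is uniform over the replacements.

Finally, $f_k$ is lower semicontinuous and $\ell_k$ is upper semicontinuous in $(\theta,t)$. The feasible pairs with $0\le t\le t_0$ therefore form a nonempty compact set. So $(\hat\theta,\hat t)$ exists and is uniformly bounded. The same then holds for the safeguarded output. $\square$

### Proof of Corollary IV.4

Theorem IV.2 excludes every fraction in $(\varepsilon^*(\kappa),1/2)$, and hence every larger one. Given $\varepsilon'<\varepsilon^*(\kappa)$, choose $\varepsilon$ strictly between them, and choose $\eta>0$ with $\varepsilon'<\varepsilon-\eta$ and $\kappa<\kappa^*(\varepsilon)-\eta$. Since $p/n\to0$, Theorem IV.3 eventually applies with $d=p$ and $m=\lfloor\varepsilon'n\rfloor$. The cost is $O(sp)=o(p^2)$. $\square$

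### Proof of Theorem IV.5

By equivariance, take $\theta_0=0$ and $\sigma=1$. We begin with a standard net argument. Let $W$ have $\nu\ge p+\eta\nu$ independent rows $\sqrt p\,(z_i,e_i)/\|z_i\|$. We claim that there are constants $0<c<1<C$, depending only on $\eta$, such that with probability $1-O(1/\nu)$,
$$
\|W\|\le C\sqrt\nu,\qquad \sigma_{\min}(W_I)\ge c\sqrt\nu\quad\text{whenever }|I|\ge p+\eta\nu. \tag{10}
$$

The first $p$ entries of a row are uniform on the sphere of radius $\sqrt p$. The last entry is an independent Student variable with $p\ge5$ degrees of freedom.

A $\nu\times p$ matrix with $p\le\nu$ and independent isotropic rows of bounded subgaussian norm has norm $O(\sqrt\nu)$ with probability at least $1-2e^{-\nu}$ [22, Thm. 4.6.1]. This handles the first $p$ columns. Chebyshev's inequality handles the last, whose entries have uniformly bounded fourth moments. So the first part of (10) holds.

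For a unit vector $v$, each entry of $Wv$ is a sum of two independent terms, at least one of which has density bounded by an absolute constant. For $|I|=h=\lceil p+\eta\nu\rceil$, the volume bound for a ball in $\mathbb R^h$ gives
$$
\Pr\{\|W_Iv\|\le2c\sqrt\nu\}\le(C_1c/\sqrt\eta)^h .
$$
Take a union bound over at most $2^\nu$ sets $I$ and over a $(c/C)$-net of the sphere with at most $(3C/c)^{p+1}$ points. The total probability is at most $C_2^{\nu}c^{\eta\nu-1}$, where $C_2$ does not depend on $c$. This is exponentially small when $c$ is small enough. The norm bound extends the estimate from the net to the sphere, which proves (10).

Apply (10) to every bag with $\nu=b$, and to all the data with $\nu=n$. The total failure probability is $O(s/b)=o(1)$. The normalized data matrix is $(Z,y)=W/\sqrt p$. So every admissible subset $S$ of an uncontaminated bag satisfies
$$
c\sqrt{b/p}\le\lambda_S\le\sqrt{b/p},\qquad \|\theta_S\|\le C/c,\qquad c\le\tau_S\le C/c .
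$$
We may therefore take $t_0=2C/c$ in the proof of Theorem IV.3. Now (8) gives $|O|\ge p+\eta n$, and (9) and (10) give
$$
\hat t\le t_0,\qquad \|\hat\theta\|\le\max\{4t_0,\ C(1+3t_0)/c\}.
$$
This proves the first assertion.

For the second, note that $\sum_k(b-wf_k)\le(1-\varepsilon)n<n-m-\eta n$. A feasible ball must therefore have $\ell_k>0$ for some $k$. On uncontaminated data, this forces $3\hat t\ge c$. $\square$
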